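\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{A short proof of exact recovery for divide-and-conquer binary matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beckerleg and Thompson showed that their algorithm TBMC recovers the tiles of a fully observed block-diagonal binary matrix when the side lengths decrease geometrically with ratio at most $1/\sqrt{2}$. We give a short proof of this theorem. Every $2\times 2$ identity submatrix yields an inequality for the linear program on which TBMC is based, and a single sum of these inequalities shows that the largest tile is the only optimal solution. The argument uses neither integrality nor a case analysis, and it needs no block structure outside the largest tile. We also give a brief self-contained proof of their other theorem, that the linear program is a $2$-approximation for every pattern of missing entries.
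\end{abstract}

\maketitle

\section{Introduction}

\subsection{Binary matrix completion}

In matrix completion one predicts the unknown entries of a database by fitting a low rank model to the known ones. When the entries record yes-or-no outcomes, as in many recommender systems, it is natural to ask for binary factors. The model is then a sum of \emph{tiles} $\bu\bv^T$ with $\bu$ and $\bv$ binary, and each tile links a group of rows to a group of columns.

The basic subproblem is to fit one tile. Given $\bA\in\{0,1\}^{m\times n}$, observed on a set $\Omega$ of positions, one seeks $\bu\in\{0,1\}^m$ and $\bv\in\{0,1\}^n$ minimising the number of errors
\begin{equation}\label{eq:error}
E(\bu,\bv)=\sum_{(i,j)\in\Omega}(A_{ij}-u_iv_j)^2 .
\end{equation}
For complete data, Shen, Ji and Ye~\cite{SJY} found a linear program (LP) which solves this problem to within a factor of $2$. Further $2$-approximations appear in~\cite{Lu,SWS}. Beckerleg and Thompson~\cite{BT} combined this LP with the recursive row partitioning of PROXIMUS~\cite{KGR} to obtain TBMC (\emph{Tiling for Binary Matrix Completion}). They proved two theorems: the factor $2$ survives arbitrary missing data \cite[Theorem~1]{BT}, and TBMC exactly recovers diagonal blocks of geometrically decreasing size \cite[Theorem~4]{BT}.

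\subsection{Our contribution and related work}

We prove both theorems at full strength. No external result is used in either proof.

\begin{itemize}
\item Our main contribution is a new proof of the recovery theorem (Section~\ref{sec:recovery}). It consists of one inequality and a count of how often each variable occurs when that inequality is summed.
\item The same count determines exactly when the LP singles out a given all-ones diagonal block, whatever the remaining block contains (Section~\ref{sec:sharp}).
\item We shorten the proof of the $2$-approximation to an entry-by-entry comparison, and prove the integrality it needs directly (Section~\ref{sec:approx}). Here the underlying idea is that of~\cite{SJY,BT}, and only the derivation is simplified.
\end{itemize}

The only earlier proof of the recovery theorem that we know is the original one. It restricts attention to binary solutions by total unimodularity, which it takes from~\cite{SJY}. Two lemmas then express the objective as a function of $2k$ row and column proportions, where $k$ is the number of tiles, and move these proportions to $0$ or $1$. Four cases for the largest tile are optimised and compared. Finally the objective is recomputed to deal with the empty columns left by earlier iterations. The proof of Lemma~\ref{lem:tile} below replaces all of these steps.

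\subsection{Relation to graph-theoretic problems}

If $\bA$ is read as a bipartite graph, a $2\times2$ identity submatrix is a pair of edges lying in no common biclique. Such pairs are the basis of the classical fooling set (or isolated set) bound on Boolean rank, and they are used in \cite[Proposition~2]{GHK} to construct a dual solution for a different factorisation LP. Certifying a planted solution by adding up constraints is weak duality, a standard route to recovery theorems; see~\cite{AV} for planted bicliques. What we add is the observation that, for the LP of~\cite{BT}, giving equal weight to all such pairs that meet the largest tile already yields the exact threshold.

The perturbation in Section~\ref{sec:approx} is the familiar one for vertex packing and covering polytopes, compare~\cite{NT}. Related $2$-approximations for biclique problems go back to Hochbaum~\cite{Hoch}.

\section{The TBMC algorithm}\label{sec:alg}

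We recall the definitions of~\cite{BT}.

\subsection{The rank-one linear program}

For a partially observed binary matrix, let $\Omega_1$ and $\Omega_0$ be the positions of its observed ones and zeros. The LP has a variable $u_i$ for each row, $v_j$ for each column and $z_{ij}$ for each $(i,j)\in\Omega_0$:
\begin{equation}\label{eq:LP}
\begin{aligned}
\text{maximise}\quad & f=\sum_{(i,j)\in\Omega_1}\frac{u_i+v_j}{2}-\sum_{(i,j)\in\Omega_0}z_{ij}\\
\text{subject to}\quad & u_i+v_j\le 1+z_{ij}\quad\text{for all }(i,j)\in\Omega_0,\\
& 0\le u_i,\,v_j,\,z_{ij}\le 1 .
\end{aligned}
\end{equation}
(The last bounds are printed as strict inequalities in~\cite{BT}, but are used there in this closed form.) It is solved by a simplex method, which returns an optimal vertex of the feasible polytope. Theorem~\ref{thm:approx} shows that such a vertex is binary.

\subsection{Statement of algorithm}

TBMC has a tolerance $t>0$ and keeps a list of row submatrices of $\bA$, initially just $\bA$. While the list is nonempty, it does the following.
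\begin{enumerate}
\item Remove a matrix $\bB$ from the list and solve~\eqref{eq:LP} for $\bB$, obtaining $\bu$ and $\bv$.
\item Split $\bB$ into $\bB_1$, the rows with $u_i=1$, and $\bB_0$, the other rows. Both keep all the columns.
\item If $\bB_0$ contains a one and $\bu\neq\mathbf{0}$, put $\bB_0$ on the list.
\item If $\bu=\mathbf{1}$, or if every row of $\bB_1$ differs from $\bv^T$ in less than a fraction $t$ of its observed entries, output the tile $\bu\bv^T$, padded with zero rows. Otherwise put $\bB_1$ on the list.
\end{enumerate}
One may also cap the number of tiles. In a statement about recovering $k$ tiles, it is understood that the cap allows $k$ of them.

\section{Approximation bound for the rank-one subproblem}\label{sec:approx}

We begin with \cite[Theorem~1]{BT}. The factor $2$ arises because the LP charges either $\frac12$ or $1$ for each error.

\begin{theorem}\label{thm:approx}
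For any binary $\bA$ and any $\Omega$, every optimal vertex $(\bu^*,\bv^*,\bz^*)$ of~\eqref{eq:LP} is binary, and
\[
E(\bu^*,\bv^*)\le 2\min_{\bu\in\{0,1\}^m,\ \bv\in\{0,1\}^n}E(\bu,\bv).
\]
\end{theorem}

\begin{proof}
Given $\bu$ and $\bv$, the unique best choice of $\bz$ is $z_{ij}=\max(0,u_i+v_j-1)$. In particular $\bz^*$ has this form. Add $\varepsilon$ to each fractional $u_i^*$, subtract $\varepsilon$ from each fractional $v_j^*$, and recompute $\bz$. If $u_i^*+v_j^*=1$, then both terms are fractional or neither is, so this sum does not move. For small $|\varepsilon|$ every other sum stays on its side of $1$, so the new point is feasible and affine in $\varepsilon$. A vertex is not the midpoint of two distinct feasible points, so $\bu^*$ and $\bv^*$ have no fractional entries, and hence neither has $\bz^*$.

For binary $\bu,\bv$ the best choice of $\bz$ is $z_{ij}=u_iv_j$. Thus, among binary pairs, $(\bu^*,\bv^*)$ minimises
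\[
L(\bu,\bv)=|\Omega_1|-f=\sum_{(i,j)\in\Omega_1}\Bigl(1-\frac{u_i+v_j}{2}\Bigr)+\sum_{(i,j)\in\Omega_0}u_iv_j .
\]
The $(i,j)$ term is $0$ if $A_{ij}=u_iv_j$, and is $\frac12$ or $1$ otherwise. Hence $L\le E\le 2L$, and every binary pair satisfies
\[
E(\bu^*,\bv^*)\le 2L(\bu^*,\bv^*)\le 2L(\bu,\bv)\le 2E(\bu,\bv).\qedhere
\]
\end{proof}

\section{Recovery guarantee for TBMC}\label{sec:recovery}

In this section all entries are observed, as in \cite[Theorem~4]{BT}. The model is as follows. Let $T_1,\dots,T_k$ be disjoint nonempty subsets of $\{1,\dots,m\}$, and let $\bA\in\{0,1\}^{m\times m}$ equal one on the tiles $T_l\times T_l$ and zero elsewhere. We write $s_l=|T_l|$ for the side lengths, which are denoted $m\tau_l$ in~\cite{BT}. The sets $T_l$ need not cover all the indices.

We first show that the LP selects a tile which outweighs the rest of the matrix, and then apply this at each iteration. Section~\ref{sec:approx} is not needed.

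\begin{lemma}\label{lem:tile}
Let
\begin{equation}\label{eq:form}
\bB=\begin{pmatrix}\bJ&\mathbf{0}\\ \mathbf{0}&\bC\end{pmatrix},
\end{equation}
where $\bJ$ is the $s\times s$ all-ones matrix and $\bC$ is a binary matrix, possibly without rows or columns. Suppose that $\bC$ has $N<s^2$ ones, with at most $s$ in any row or column. Then the only optimal solution of~\eqref{eq:LP} for $\bB$ is the tile $\bJ$: that is, $\bu$ and $\bv$ indicate the rows and columns of $\bJ$, and $\bz=\mathbf{0}$.
\end{lemma}

\begin{proof}
Take any feasible point. Let $P$ and $Q$ be the sums of $(u_i+v_j)/2$ over the ones of $\bJ$ and of $\bC$ respectively, and let $Z$ be the sum of all the $z_{ij}$. Then $f=P+Q-Z$ and $P\le s^2$.

If $(i,j)$ is a one of $\bJ$ and $(i',j')$ is a one of $\bC$, then $(i,j')$ and $(i',j)$ are zeros of $\bB$. The average of their two constraints is
\begin{equation}\label{eq:pair}
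\frac{u_i+v_j}{2}+\frac{u_{i'}+v_{j'}}{2}\le 1+\frac{z_{ij'}+z_{i'j}}{2}.
\end{equation}
Sum this over all $s^2N$ such pairs of ones. A given $z_{ij'}$ occurs at most $s^2$ times, since there are $s$ choices of $j$ and at most $s$ choices of $i'$. The same holds for a given $z_{i'j}$. Therefore $NP+s^2Q\le s^2N+s^2Z/2$, which rearranges to
\begin{equation}\label{eq:gap}
s^2-f\ \ge\ \Bigl(1-\frac{N}{s^2}\Bigr)(s^2-P)+\frac{Z}{2}.
\end{equation}
The tile $\bJ$ is feasible and has $f=s^2$, so by~\eqref{eq:gap} every optimal solution has $P=s^2$ and $Z=0$. The first equality gives $u_i=v_j=1$ for $i,j\le s$. The constraints at $(i',1)$ and $(1,j')$ then give $u_{i'}=v_{j'}=0$ for $i',j'>s$.
\end{proof}

The next statement contains \cite[Theorem~4]{BT}, together with the more general condition~\eqref{eq:cond} that appears in its original proof.

\begin{theorem}\label{thm:recovery}
Suppose that
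\begin{equation}\label{eq:cond}
s_l^2>\sum_{h>l}s_h^2\qquad\text{for } l=1,\dots,k.
\end{equation}
Then TBMC outputs exactly the tiles $T_1\times T_1,\dots,T_k\times T_k$, in this order, and stops after $k$ iterations. In particular this happens if $s_{l+1}=as_l$ for all $l<k$, where $a\le1/\sqrt2$.
\end{theorem}

\begin{proof}
Let $\bA_l$ be $\bA$ with the rows in $T_1\cup\dots\cup T_{l-1}$ deleted, so that the list starts as $\{\bA_1\}$. Up to the order of rows and columns, $\bA_l$ has the form~\eqref{eq:form}, where $\bJ$ is the $l$th tile and the ones of $\bC$ are the later tiles. By~\eqref{eq:cond} we have $N<s_l^2$, and $s_h<s_l$ for $h>l$. So Lemma~\ref{lem:tile} applies, and the LP for $\bA_l$ returns the $l$th tile. Every row of $\bB_1$ equals $\bv^T$, so this tile is output. The list becomes $\{\bA_{l+1}\}$ if $l<k$, and becomes empty if $l=k$. The first claim follows by induction.

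For the second, $\sum_{h>l}s_h^2\le s_l^2\sum_{d=1}^{k-l}2^{-d}<s_l^2$.
\end{proof}

\subsection{Sharpness of the certificate}\label{sec:sharp}

The proof of the recovery theorem is now complete. We record that the same sum gives a necessary and sufficient condition, and does so for rectangular tiles too.

\begin{proposition}\label{prop:sharp}
Let $\bB$ have the form~\eqref{eq:form}, where $\bJ$ is now an $r\times c$ all-ones matrix with $r,c\ge1$, and $\bC$ is any binary matrix with $N$ ones. The tile $\bJ$ is the only optimal solution of~\eqref{eq:LP} if and only if $N<rc$, every row of $\bC$ has fewer than $2c$ ones, and every column of $\bC$ has fewer than $2r$ ones.
\end{proposition}

\begin{proof}
Assume the three conditions, and sum~\eqref{eq:pair} over all $rcN$ pairs. The variable $z_{ij'}$ occurs $c$ times for each one in column $j'$, and $z_{i'j}$ occurs $r$ times for each one in row $i'$. Each therefore occurs at most $2rc-1$ times, and in place of~\eqref{eq:gap} we obtain
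\[
rc-f\ \ge\ \Bigl(1-\frac{N}{rc}\Bigr)(rc-P)+\frac{Z}{2rc}.
\]
So every optimal solution has $P=rc$ and $Z=0$, and equals the tile as in Lemma~\ref{lem:tile}.

Conversely, the tile has value $rc$. If $N\ge rc$, the feasible point $(\bu,\bv,\bz)=(\mathbf{1},\mathbf{0},\mathbf{0})$ has value $(rc+N)/2\ge rc$. If row $i'$ of $\bC$ has $d\ge2c$ ones, start from the tile and set $u_{i'}=1$ and $z_{i'j}=1$ for $j\le c$. This is feasible and changes $f$ by $d/2-c\ge0$. Columns are treated symmetrically.
\end{proof}

In the geometric model with $a>1/\sqrt2$, we have $\sum_{h>1}s_h^2>s_1^2$ once $k$ is large. The point $(\mathbf{1},\mathbf{0},\mathbf{0})$ then has a larger value than the first tile. Hence $1/\sqrt2$ is the largest ratio for which the LP selects that tile regardless of $k$.

\section{Conclusion and future directions}

Both guarantees for TBMC come from local facts about its linear program. The approximation bound can be read off one entry at a time, and exact recovery one $2\times2$ submatrix at a time.

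Beckerleg and Thompson ask about recovery with randomly missing entries and with noise, and we have not treated those models. Inequality~\eqref{eq:pair} remains valid whenever its two zeros are observed, so a weighted version of the sum in Lemma~\ref{lem:tile} is a natural starting point.

\end{document}
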